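# A Short Proof of the High Confidence Off-Policy Evaluation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas, Theocharous, and Ghavamzadeh (2015) bound the expected return of a policy from below using the sample mean and variance of truncated importance weighted returns. They reduce their bound to the empirical Bernstein inequality of Maurer and Pontil, which rests on Bennett's inequality and the entropy method. We prove the bound from scratch by applying Markov's inequality once to an explicit product. The same argument gives smaller constants and also proves Maurer and Pontil's inequality.

## Introduction

This paper gives a short, self-contained proof of the inequality behind *high confidence off-policy evaluation* (Thomas, Theocharous, and Ghavamzadeh 2015, Theorem 1). The inequality certifies the performance of a policy from data gathered by other policies. It allows each observation to have its own distribution and its own truncation threshold, and we keep all of this generality.

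The published proof leaves the probabilistic work to Theorem 11 of Maurer and Pontil (2009). The difficulty there is that a Chernoff bound must be tuned before the data are seen, while the best tuning depends on the variance. Maurer and Pontil tune to the true variance and then prove a second concentration inequality to replace it with the sample variance.

We tune after seeing the data. Adapting a leave-one-out argument of Zhu and Duchi (2026), we show that this costs nothing if the tuning parameter is a nondecreasing function of the observations. The sample variance is not such a function, but the parameter we need can be written in terms of the sample mean alone. The true variance never appears, and the only tools are one-variable calculus, independence, and Markov's inequality.

Below we fix notation, review the earlier arguments, give the proof, and note some consequences.

## Preliminaries

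Let $n\ge 2$, and let $X_1,\dots,X_n$ be independent nonnegative random variables with $\mathbb E[X_i]\le\mu$. In policy evaluation, $X_i$ is the importance weighted return of the $i$th trajectory and $\mu$ is the expected return of the policy under study. Given fixed thresholds $c_i>0$, define

$$Y_i:=\min\{X_i,c_i\},\qquad Z_i:=\frac{Y_i}{c_i},\qquad m_i:=\frac{\mu}{c_i}.$$

The $Z_i$ are independent, take values in $[0,1]$, and satisfy $\mathbb E[Z_i]\le m_i$. We write

$$\bar Z:=\frac1n\sum_{i=1}^n Z_i,\qquad D:=\sum_{i=1}^n (Z_i-m_i),$$

$$Q:=\sum_{i=1}^n (Z_i-\bar Z)^2=\frac1{2n}\sum_{i,j=1}^n (Z_i-Z_j)^2. \tag{1}$$

## Concentration Inequality

Three lines of earlier work bear on the theorem.

**Estimating the variance:** Maurer and Pontil (2009) prove a fourth-moment lemma to show that the sample variance is self-bounding. They apply a concentration theorem for self-bounding functions, obtained by the entropy method (Maurer 2006), and invert it to bound the true standard deviation. A union bound then combines this with Bennett's inequality. Audibert, Munos, and Szepesvári (2009) gave an earlier bound of this kind, for identically distributed variables and with larger constants.

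**Sequential betting:** Here one studies a product of factors $1+\lambda(Z_i-m)$ and bounds its logarithm from below by a quadratic, as in Fan, Grama, and Liu (2015). This gives empirical Bernstein bounds for variables with a common mean. They use a variance estimate that depends on the order of the data (Waudby-Smith and Ramdas 2024), or carry an extra $\ln n$ for the choice of $\lambda$ (Orabona and Jun 2024; Jang et al. 2023).

**Betting in hindsight:** Ming et al. (2026) and Zhu and Duchi (2026) proved a conjecture of Wang and Zhao (2003): Markov's bound for this product survives maximization over $\lambda$. Ming et al. use elementary symmetric polynomials and a maximal inequality for demi-supermartingales, and they allow unequal means. Zhu and Duchi assume a common bound on the means. They integrate the derivative of the product up to a first crossing time, and then compare that time with its leave-one-out versions.

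Step 1 below uses Zhu and Duchi's differentiation and leave-one-out comparison, with a normalization for unequal means that parallels the one of Ming et al. Step 2 is a variant of the quadratic bound used in betting. We add two observations: **1)** an explicit function of $\bar Z$ can serve as the tuning parameter, so no crossing time or maximal inequality is needed, and **2)** expanding the logarithm around $\bar Z$ produces exactly $Q$, however different the $m_i$ are. We know of no earlier proof of the theorem, or of Maurer and Pontil's inequality, along these lines.

**Theorem 1** (Thomas, Theocharous, and Ghavamzadeh 2015)**.** *Let $X_1,\dots,X_n$, $n\ge2$, be independent nonnegative random variables with $\mathbb E[X_i]\le\mu$. Fix $c_1,\dots,c_n>0$ and $\delta>0$, and put $Y_i:=\min\{X_i,c_i\}$. With probability at least $1-\delta$,*

$$\mu\ge\left(\sum_{i=1}^n\frac1{c_i}\right)^{-1}\left[\sum_{i=1}^n\frac{Y_i}{c_i}-\frac{7n\ln(2/\delta)}{3(n-1)}-\sqrt{\frac{\ln(2/\delta)}{n-1}\sum_{i,j=1}^n\left(\frac{Y_i}{c_i}-\frac{Y_j}{c_j}\right)^2}\,\right]. \tag{2}$$

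*Proof.* We may assume $\delta<1$. We may also assume $\mu>0$, since otherwise every $X_i$ is almost surely zero. We show that for every $L>0$,

$$\Pr\left(D>L\bar Z+\sqrt{2LQ}\right)\le e^{-L}. \tag{3}$$

Outside this event, $\mu\sum_i 1/c_i\ge\sum_i Z_i-L\bar Z-\sqrt{2LQ}$. With $L=\ln(2/\delta)$ this implies (2), by (1) and $\bar Z\le1$.

For $s\ge0$, define

$$M(s):=\prod_{i=1}^n\frac{s+Z_i}{s+m_i},\qquad\text{and let}\qquad S:=\frac{\max\{0,\;D-L\bar Z\}}{2L}.$$

Since $D-L\bar Z=(n-L)\bar Z-\sum_i m_i$, the variable $S$ is nondecreasing in each $Z_i$. (If $L\ge n$, it is identically zero.)

*Step 1: $\mathbb E[M(S)]\le1$.* The $i$th factor of $M(s)$ has derivative $-(Z_i-m_i)/(s+m_i)^2$, and $M(s)\to1$ as $s\to\infty$. Integrating the product rule gives

$$M(s)=1+\sum_{i=1}^n (Z_i-m_i)\,G_i(s),\qquad G_i(s):=\int_s^\infty\frac{1}{(u+m_i)^2}\prod_{j\ne i}\frac{u+Z_j}{u+m_j}\,\mathrm du. \tag{4}$$

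The function $G_i$ is nonincreasing and does not involve $Z_i$. Its values lie between $0$ and the integrable variable $m_i^{-1}\prod_{j\ne i}(1+Z_j/m_j)$.

Let $S_i$ be the value of $S$ when $Z_i$ is replaced by $m_i$. If $Z_i\ge m_i$ then $S\ge S_i$, and if $Z_i\le m_i$ then $S\le S_i$. In both cases,

$$(Z_i-m_i)\,G_i(S)\le (Z_i-m_i)\,G_i(S_i).$$

The two factors on the right are independent. The first has mean at most zero and the second is nonnegative, so their product has mean at most zero. Hence (4) gives $\mathbb E[M(S)]\le1$.

*Step 2: $M(S)>e^L$ on the event in (3).* For $s>0$,

$$Z_i-m_i-(s+\bar Z)\ln\frac{s+Z_i}{s+m_i}
=\int_{m_i}^{Z_i}\frac{u-\bar Z}{s+u}\,\mathrm du
\le\int_{\bar Z}^{Z_i}\frac{u-\bar Z}{s+u}\,\mathrm du
\le\frac{(Z_i-\bar Z)^2}{2s}.$$

The first inequality holds because the integrand has the sign of $u-\bar Z$, so its integral from $m_i$ to $\bar Z$ is at most zero, whichever endpoint is larger. The second holds because $s+u\ge s$. Summing over $i$,

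$$(s+\bar Z)\ln M(s)\ge D-\frac{Q}{2s}. \tag{5}$$

On the event in (3) we have $2LS=D-L\bar Z>\sqrt{2LQ}$, so $S>0$ and $Q<2LS^2$. Taking $s=S$ in (5),

$$(S+\bar Z)\ln M(S)>(2LS+L\bar Z)-LS=(S+\bar Z)L.$$

Thus $M(S)>e^L$ on that event. Since $M(S)\ge0$ always, Step 1 and Markov's inequality give (3). ∎

**Remark 1:** The choice of $S$ comes from (5), which shows that $M(s)>e^L$ whenever $D>L\bar Z+Ls+Q/(2s)$. The best value of $s$ is $\sqrt{Q/(2L)}$, which is not monotone in the data. On the boundary of the event in (3), however, it equals $(D-L\bar Z)/(2L)$, whose positive part is monotone.

**Remark 2:** The proof of (3) never uses $Z_i\le1$ or the particular form of the $m_i$. It applies to any independent nonnegative $Z_i$ with finite means and any positive constants $m_i\ge\mathbb E[Z_i]$. Letting $m_i$ decrease to $\mathbb E[Z_i]$ shows that for $0<\delta<1$, with probability at least $1-\delta$,

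$$\mathbb E[\bar Z]\ge\bar Z-\frac{\bar Z\ln(1/\delta)}{n}-\frac{\sqrt{2Q\ln(1/\delta)}}{n}. \tag{6}$$

For $Z_i\in[0,1]$, applying (6) to $1-Z_i$ gives Theorem 11 of Maurer and Pontil (2009). In both that theorem and (2), one may replace $\ln(2/\delta)$ by $\ln(1/\delta)$, the constant $7/3$ by $1$, and $n-1$ by $n$.

**Remark 3:** The constant $1$ that replaces $7/3$ is the smallest that works for all $n$. Suppose that (6) holds with its middle term multiplied by $\kappa$. Take Bernoulli variables with mean $p>\delta^{1/n}$. The all-ones sample has $Q=0$ and probability greater than $\delta$, so $p\ge1-\kappa\ln(1/\delta)/n$. Letting $p\downarrow\delta^{1/n}$ and then $n\to\infty$ gives $\kappa\ge1$.

**Remark 4:** Thomas, Theocharous, and Ghavamzadeh set aside part of their data to choose a common threshold $c_i=c$. The appendix shows that this is unnecessary. Unlike the proof above, that supplement relies on a cited result.

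## Conclusion and Future Work

Theorem 1 follows from one explicit statistic, $M(S)$, which has mean at most one and is large whenever the bound fails. The product rule and an integral estimate replace the entropy method, the self-bounding lemma, Bennett's inequality, and the union bound.

Step 1 uses the independence of each observation from all the others, including later ones. It therefore does not cover behavior policies that are updated from earlier trajectories. A similarly short argument for a bound in that setting would be useful.

## Appendix

Here we show that, with probability at least $1-\delta$, inequality (2) holds for all common thresholds $c_i=c>0$ at once. Assume as before that $\delta<1$ and $\mu>0$. We use the following result (Ming et al. 2026, Theorem 3.3; Zhu and Duchi 2026, Theorem 3.1): if $E_1,\dots,E_n$ are independent and nonnegative with means at most one, then

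$$\Pr\left(\max_{0\le\lambda\le1}\prod_{i=1}^n(1-\lambda+\lambda E_i)\ge\frac1\delta\right)\le\delta.$$

Take $E_i=X_i/\mu$, $\lambda=\mu/(s+\mu)$, and $L=\ln(1/\delta)$. With probability at least $1-\delta$, for all $s>0$ and all $c>0$,

$$\prod_{i=1}^n\frac{s+Y_i}{s+\mu}\le\prod_{i=1}^n\frac{s+X_i}{s+\mu}<e^L.$$

Inequality (5) is deterministic, and it holds with $Y_i$ and $\mu$ in place of $Z_i$ and $m_i$. Writing $\bar Y$ for the average of the $Y_i$, we get

$$n(\bar Y-\mu)\le\inf_{s>0}\left\{L(s+\bar Y)+\frac1{2s}\sum_{i=1}^n(Y_i-\bar Y)^2\right\}=L\bar Y+\sqrt{2L\sum_{i=1}^n(Y_i-\bar Y)^2}$$

for every $c>0$. Since $\bar Y\le c$, this implies (2).
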